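\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\S{\mathbb{S}}
\def\R{\mathbb{R}}
\def\Pol{\mathcal{P}}
\def\Om{\tilde{\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\numberwithin{equation}{section}

\title{\bf Optimal designs for regression with spherical data: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dette, Konstantinou, Schorning and G\"osmann showed that the uniform distribution on the sphere, and certain discrete product designs, are optimal for regression with hyperspherical harmonics under all of Kiefer's $\Phi_p$-criteria and under the eigenvalue criteria of Harman. We give a short and elementary proof of both results in full generality. All criteria are bounded by a trace which does not depend on the design, so that no equivalence theorem is needed. For the product designs it suffices to exhibit one factor with mean zero in each nonconstant harmonic. No normalising constant has to be known, and no product of two harmonics has to be integrated with respect to a discrete design.
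\end{abstract}

\section{Introduction}

Truncated series of hyperspherical harmonics are a standard model for a response which depends on a point of the sphere
$$
\S_m=\{x\in\R^m:\|x\|=1\}.
$$
They describe, for example, three-dimensional shapes if $m=3$ and crystallographic textures if $m=4$ [see \cite{dmp2005} and \cite{mason2008}]. The precision of the estimated coefficients depends on where the observations are taken.

This design problem was solved by \cite{dmp2005} for $m=3$ and by \cite{dkss} in arbitrary dimension. The main result of the latter paper has two parts. Its Theorem 3.1 states that the uniform distribution is optimal for the criteria of \cite{kiefer1974} and \cite{harman2004}. The proof combines an explicit sum rule for the harmonics with the general equivalence theorem, a further lemma for $E$-optimality, and a subgradient characterisation for Harman's criteria. The extension to compact Lie groups by \cite{cdk2024} also proceeds through equivalence theorems, one for each of the three cases. Theorem 3.2 of \cite{dkss} states that products of univariate quadrature formulas are optimal as well. Here every entry of the information matrix is calculated, by a backward induction involving the norms of the Legendre and Gegenbauer functions.

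A shorter route to the second part can be assembled from the literature. A design has the same information matrix as the uniform distribution if it integrates polynomials of twice the order of the model exactly [see \cite{haines2024}, who credits the connection with spherical $t$-designs to the journal version of \cite{dkss}]. Product formulas with this property are classical [see \cite{mustard1964} and \cite{stroud1971}]. For instance, \cite{bajnok2006} establishes their exactness, for symmetric nodes, by raising the dimension one step at a time and comparing integrals of monomials in three parity cases.

In this note the equivalence theorems are replaced by the inequality between power means, and the exactness of the product designs is read off from the definition of the harmonics, in all dimensions at once and without any symmetry of the nodes. Both parts rest on the same textbook fact, namely that the harmonics form an orthonormal basis of the polynomials on the sphere.

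The ideas have precedents, and our contribution is only the short proof which they yield together. The use of a maximal trace is the principle behind the universal optimality of \cite{kiefer1975}. The derivation of the sum rule from rotation invariance is standard [see \cite{stein1971}, Chapter IV]. Testing a design on single harmonics is familiar from \cite{dgs1977} and from longitude--latitude rules for $m=3$ [see \cite{hesse2010}]. Closest to our treatment of the product designs is \cite{bot2015}, who use the product form of the harmonics to lift a spherical design to a design of harmonic index $t$ in the next dimension.

Section \ref{sec2} fixes the notation, and the two theorems are proved in Sections \ref{sec31} and \ref{sec32}. In Section \ref{sec4} the argument is applied to symmetrized harmonics. To keep the note self-contained, we include a proof of the basis property in Appendix \ref{app}.

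\section{Designs and hyperspherical harmonics}\label{sec2}

\subsection{Optimality criteria}

In the linear model $E[Y|x]=f^T(x){\bm c}$ with ${\bm c}\in\R^D$ and $x\in\S_m$, a design is a probability measure $\xi$ on $\S_m$, and its information matrix is
$$
M(\xi)=\int f(x)f^T(x)\,d\xi(x).
$$
Let $K\in\R^{D\times s}$ have rank $s$. The vector $K^T{\bm c}$ is estimable under $\xi$ if $\range(K)\subset\range(M(\xi))$. In this case
$$
C_K(\xi)=(K^TM^-(\xi)K)^{-1}
$$
is positive definite and does not depend on the generalized inverse $M^-(\xi)$. A design is $\Phi_p$-optimal for $K^T{\bm c}$ if, among all designs under which this vector is estimable, it maximises
$$
\Phi_p(\xi)=\Big(\frac1s\tr\, C_K(\xi)^p\Big)^{1/p}.
$$
This is the power mean of order $p$ of the eigenvalues of $C_K(\xi)$, understood as their geometric mean for $p=0$ and their minimum for $p=-\infty$. The factor $1/s$, which is omitted in \cite{dkss}, has no effect on the optimal designs. For $\ell\in\{1,\ldots,D\}$, a design is $\Phi_{E_\ell}$-optimal if it maximises the sum $\Phi_{E_\ell}(\xi)$ of the $\ell$ smallest eigenvalues of $M(\xi)$ among all designs.

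\subsection{Hyperspherical harmonics}

Let $m\ge3$. We use the polar angles $\theta_1,\ldots,\theta_{m-2}\in[0,\pi]$ and $\phi$ (modulo $2\pi$), which are defined recursively by $x=(\cos\theta_1,z\sin\theta_1)$ with $z\in\S_{m-1}$, ending with $(\cos\phi,\sin\phi)\in\S_2$. The surface measure is
$$
d\Omega_m=\prod_{i=1}^{m-2}(\sin\theta_i)^{m-i-1}d\theta_i\;d\phi ,
$$
and its total mass is denoted by $\Om=2\pi^{m/2}/\Gamma(m/2)$.

The Gegenbauer polynomials $C_n^\alpha$ have degree $n$ and are orthogonal on $[-1,1]$ for the weight $(1-u^2)^{\alpha-1/2}$. Put $\psi_0=1$, and $\psi_j(\phi)=\cos(j\phi)$, $\psi_{-j}(\phi)=\sin(j\phi)$ for $j\ge1$. For integers $\mu_0\ge\ldots\ge\mu_{m-3}\ge|\mu_{m-2}|$, the real hyperspherical harmonic with index $\mu=(\mu_0,\ldots,\mu_{m-2})$ is
\begin{equation}\label{Y}
Y_\mu=A_\mu\prod_{i=1}^{m-2}\Big[C_{\mu_{i-1}-|\mu_i|}^{|\mu_i|+\frac{m-i-1}{2}}(\cos\theta_i)\,(\sin\theta_i)^{|\mu_i|}\Big]\,\psi_{\mu_{m-2}}(\phi),
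\end{equation}
where the constant $A_\mu$ is such that $\int Y_\mu^2\,d\Omega_m=1$. We call $\mu_0$ the level of $Y_\mu$. The only harmonic of level $0$ is constant.

Let $f_k$ be the vector of all harmonics of level at most $k$, and let $\Pol_k$ be the space of restrictions to $\S_m$ of polynomials of degree at most $k$. The basic property of the harmonics is that, for every $k\ge0$,
\begin{equation}\label{basis}
\text{the entries of $f_k$ form an orthonormal basis of $\Pol_k\subset L^2(d\Omega_m)$}
\end{equation}
[see \cite{daixu2013}, Chapter 1, or Appendix \ref{app}]. We study the model of order $d$,
\begin{equation}\label{model}
E[Y|x]=f_d^T(x){\bm c},\qquad {\bm c}\in\R^D,\quad D=\dim\Pol_d .
\end{equation}

\section{$\Phi_p$- and $\Phi_{E_\ell}$-optimal designs}\label{sec3}

Fix levels $0\le k_0<\ldots<k_q\le d$, and let $s$ be the number of harmonics belonging to these levels. Let $K\in\R^{D\times s}$ consist of the corresponding columns of the identity matrix $I_D$. Thus $K^T{\bm c}$ lists the coefficients of the selected levels, and $K^TK=I_s$. The two theorems below contain Theorems 3.1 and 3.2 of \cite{dkss}, which are stated for $p<1$ and $\ell=s$.

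\subsection{The uniform distribution}\label{sec31}

\begin{theorem}\label{thm1}
In the model \eqref{model}, the uniform distribution $\xi^*=\Omega_m/\Om$ has the following properties.
\begin{itemize}
\item[(i)] $M(\xi^*)=I_D/\Om$.
\item[(ii)] It is $\Phi_p$-optimal for $K^T{\bm c}$ for every $p\in[-\infty,1]$.
\item[(iii)] It is $\Phi_{E_\ell}$-optimal for every $\ell\in\{1,\ldots,D\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) restates the orthonormality in \eqref{basis}. By \eqref{basis} and the Cauchy--Schwarz inequality,
$$
\|f_k(x)\|^2=\max\Big\{g(x)^2:\ g\in\Pol_k,\ \int g^2\,d\Omega_m=1\Big\}.
$$
Rotations preserve $\Pol_k$ and $\Omega_m$, so this function is constant on $\S_m$. Taking differences in $k$, we see that the squared harmonics of any one level have a constant sum. Hence $\|K^Tf_d\|^2$ is constant, and as its integral with respect to $\Omega_m$ is $s$, its value is $s/\Om$. Therefore
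\begin{equation}\label{trace}
\tr\,K^TM(\xi)K=s/\Om\qquad\text{for every design }\xi .
\end{equation}

For (ii), let $K^T{\bm c}$ be estimable under $\xi$, and write $M=M(\xi)$, $C=C_K(\xi)$ and $K=ML$. Then $L^TML=K^TM^-K=C^{-1}$ and $K^TML=I_s$. Expanding the square, as in the Gauss--Markov theorem, gives
\begin{equation}\label{square}
(K-LC)^TM(K-LC)=K^TMK-C ,
\end{equation}
and the left-hand side is nonnegative definite. Since a power mean of order $p\le1$ is at most the arithmetic mean, we obtain
\begin{equation}\label{chain}
\Phi_p(\xi)\le\frac1s\tr\, C\le\frac1s\tr\, K^TMK=\frac1{\Om}=\Phi_p(\xi^*).
\end{equation}

For (iii), the mean of the $\ell$ smallest eigenvalues is at most the mean of all eigenvalues. So \eqref{trace} with $K=I_D$ yields, for every design $\xi$,
$$
\Phi_{E_\ell}(\xi)\le\frac{\ell}{D}\tr\, M(\xi)=\frac{\ell}{\Om}=\Phi_{E_\ell}(\xi^*).
$$
\end{proof}

\subsection{Discrete product designs}\label{sec32}

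For $i=1,\ldots,m-2$ put $a_i(u)=(1-u^2)^{(m-i-2)/2}$, and let $\zeta_i$ be a probability measure on $[0,\pi]$ such that
\begin{equation}\label{quad}
\int Q(\cos\theta)\,d\zeta_i(\theta)=\frac{\int_{-1}^1Q(u)a_i(u)\,du}{\int_{-1}^1a_i(u)\,du}
\end{equation}
for all polynomials $Q$ of degree at most $2d$. The marginal designs of \cite{dkss} are, by definition, the measures of this kind with $r\in\{d+1,\ldots,2d\}$ support points. An example is given by the $r$-point Gauss formula for $a_i$, which has positive weights and is exact up to degree $2r-1$. Finally, for $\beta\in\R$ let $\nu$ have mass $1/t$ at each of the angles $\beta+2\pi j/t$, $j=1,\ldots,t$.

\begin{theorem}\label{thm2}
If $t\ge2d+1$, the design $\xi=\zeta_1\otimes\ldots\otimes\zeta_{m-2}\otimes\nu$ satisfies $M(\xi)=I_D/\Om$. Consequently, it is $\Phi_p$-optimal for $K^T{\bm c}$ for every $p\in[-\infty,1]$, and $\Phi_{E_\ell}$-optimal for every $\ell\in\{1,\ldots,D\}$.
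\end{theorem}

\begin{proof}
Consider a harmonic $Y_\mu$ with $1\le\mu_0\le2d$. Its mean under $\xi$ is the product of the means of the factors in \eqref{Y}, and the last nonconstant factor has mean zero. Indeed, if $\mu_{m-2}\ne0$, this factor is $\psi_{\mu_{m-2}}$. Its mean under $\nu$ vanishes by the geometric sum formula, because $0<|\mu_{m-2}|<t$. Otherwise, let $i$ be the first index with $\mu_i=0$. The $i$th factor is then
$$
C_{\mu_{i-1}}^{(m-i-1)/2}(\cos\theta_i),\qquad 1\le\mu_{i-1}\le2d .
$$
This polynomial is orthogonal to the constants for the weight $a_i$, so its mean under $\zeta_i$ vanishes by \eqref{quad}.

The mean of $Y_\mu$ under $\xi^*$ is also zero, since $Y_\mu$ is orthogonal to the constant harmonic. By \eqref{basis}, the probability measures $\xi$ and $\xi^*$ therefore give the same integral to every function in $\Pol_{2d}$. The entries of $f_df_d^T$ are such functions. Hence $M(\xi)=M(\xi^*)$, and the assertion follows from Theorem \ref{thm1}.
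\end{proof}

This completes the proof of the main result. The following by-product shows that fewer points suffice if only low levels are of interest.

\begin{remark}\label{rem}
For $p<1$, a design is $\Phi_p$-optimal for $K^T{\bm c}$ if and only if $MK=K/\Om$. Indeed, equality in \eqref{chain} forces $C=I_s/\Om$ and, by \eqref{square}, $M(K-LC)=0$, that is, $MK=KC=K/\Om$. Conversely, if $MK=K/\Om$, we may take $L=\Om K$ and find $C=I_s/\Om$.

Now the entries of $f_df_d^TK$ lie in $\Pol_{d+k_q}$. The proof of Theorem \ref{thm2}, with $d+k_q$ in place of $2d$, thus shows that the product design is $\Phi_p$-optimal for $K^T{\bm c}$ as soon as \eqref{quad} holds up to degree $d+k_q$ and $t>d+k_q$.
\end{remark}

\begin{example}
Let $m=d=4$. For the full parameter vector, Theorem \ref{thm2} with five-point Gauss formulas and $t=9$ gives the design with $225$ points in Example 3.1 of \cite{dkss}. For the coefficients of levels $0$ and $1$, exactness up to degree $5$ is enough by Remark \ref{rem}. We may then take $t=6$ and
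$$
\zeta_1=\begin{pmatrix}\frac\pi4&\frac\pi2&\frac{3\pi}4\\[3pt] \frac14&\frac12&\frac14\end{pmatrix},\qquad
\zeta_2=\begin{pmatrix}\vartheta&\frac\pi2&\pi-\vartheta\\[3pt] \frac5{18}&\frac49&\frac5{18}\end{pmatrix},\qquad \vartheta=\arccos\sqrt{3/5},
$$
where the second rows contain the weights. This gives a $\Phi_p$-optimal design with $54$ points.
\end{example}

\section{An application to symmetrized harmonics}\label{sec4}

Suppose that the regression functions form an orthonormal basis $f$ of a subspace $V\subset\Pol_d$, and that $V$ is invariant under some group of rotations acting transitively on $\S_m$. The first step in the proof of Theorem \ref{thm1} shows that $\|f\|^2$ is constant, and the rest of that proof applies with $K$ equal to the identity. Thus $\xi^*$ is $\Phi_p$-optimal for the full parameter vector and $\Phi_{E_\ell}$-optimal. So are the designs of Theorem \ref{thm2}, because they agree with $\xi^*$ on $\Pol_{2d}$.

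For example, identify $\S_4$ with the unit quaternions, let $G$ be a finite subgroup, and put
$$
V=\{g\in\Pol_d:\ g(ax)=g(x)\text{ for all }a\in G,\ x\in\S_4\}.
$$
The rotations $x\mapsto xb$, $b\in\S_4$, act transitively and preserve $V$. The same holds with left and right interchanged. In the texture models of \cite{mason2008}, the sample and crystal symmetries act by multiplication from opposite sides, so this example covers the crystallographic point group $1$ for every sample symmetry and every order $d$. For orthorhombic samples and $d=4$, the $\Phi_p$-optimality of a product design was obtained in Section 4 of \cite{dkss} by a direct check of the equivalence theorem. We make no claim for models with nontrivial symmetries on both sides.

\appendix

\section{The basis property}\label{app}

We prove the classical statement \eqref{basis}. Let $\mathcal Q_k$ be the space of restrictions to the sphere of homogeneous polynomials of degree $k$. As $\Pol_k=\mathcal Q_0+\ldots+\mathcal Q_k$, it suffices to show that the harmonics are pairwise orthogonal and that those of levels $k,k-2,\ldots$ span $\mathcal Q_k$. On the circle $\S_2$, with $\psi_j$ as a harmonic of level $|j|$, this follows from Euler's formula.

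Let $m\ge3$, assume the claim for $\S_{m-1}$, and write $x=(u,z\sin\theta)$ with $u=\cos\theta$. By \eqref{Y}, the harmonics of level $\lambda$ are, up to constants,
$$
C_{\lambda-j}^{j+(m-2)/2}(u)\,(\sin\theta)^j\,Z(z),
$$
where $Z$ runs through the harmonics on $\S_{m-1}$ of levels $j\le\lambda$. We have $d\Omega_m=(1-u^2)^{(m-3)/2}du\,d\Omega_{m-1}$. Hence two distinct harmonics are orthogonal, by the hypothesis if their factors $Z$ differ, and by the orthogonality of the Gegenbauer polynomials otherwise.

Sorting monomials by their degree in $x_2,\ldots,x_m$ and using the hypothesis, we see that $\mathcal Q_k$ is spanned by the functions
$$
u^{k-j-2h}(1-u^2)^h\,(\sin\theta)^jZ(z),\qquad 0\le 2h\le k-j,
$$
where $Z$ has level $j\le k$. For fixed $j$, the polynomials $u^{k-j-2h}(1-u^2)^h$ have lowest terms of distinct degrees, so they form a basis of the span of $u^{k-j},u^{k-j-2},\ldots$. The Gegenbauer polynomials of degrees $k-j,k-j-2,\ldots$ form another basis of this space, since orthogonal polynomials for an even weight have the parity of their degree. Exchanging the two bases proves the claim. \qed

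\end{document}
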